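\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Self-auditing Federated Methods with Optimal Guarantees\\ for Solution Selection under Byzantine Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An over-parameterized federated learning problem has many minimizers, and the server wants the one that is best for a secondary objective. We show that it can be computed to any accuracy when a constant fraction of the clients is adversarial. Suppose that the $N$ clients have convex losses that vanish on the solution set, and that this set is weak sharp with condition number $\Gamma$. For every fixed $\nu<1/2$, our method tolerates $\nu N/\Gamma$ Byzantine clients and solves the convex selection problem in $\tilde{\cO}(\Gamma\epsilon^{-2})$ rounds, with a polynomial number of queries that does not depend on the dimension. Both guarantees are optimal: the solution set cannot be identified at $\nu=1/2$, and $\Omega(\Gamma\epsilon^{-2})$ rounds are necessary even without faults. For smooth losses with exact gradients and $\nu\le1/100$, we obtain $\tilde{\cO}(\sqrt\Gamma\epsilon^{-1})$ rounds. Strongly convex and nonconvex outer objectives are covered as well. In contrast, any method that sees the clients only through one of five standard robust aggregation rules needs exponentially many queries in the dimension. Our method audits client reports by solving coarser selection problems with the same untrusted clients, and audits these audits in turn.
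\end{abstract}

\section{Introduction}
When many parameter vectors fit the training data equally well, one of them has to be chosen. In federated learning (FL) this leads to the optimal solution selection problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad x\in X:=\arg\min_{y\in\R^n}h(y),\qquad h(y):=\tfrac1N\textstyle\sum_{i=1}^N\E[\tilde h_i(y,\zeta_i)].
\end{equation}
Client $i$ holds the convex loss $\tilde h_i$, and the outer objective $f$, such as a sparsity or fairness penalty, breaks the tie. Ebrahimi, Qiu, Cui and Yousefian~\cite{EQCY} obtained communication bounds for~\eqref{eq:main}, using weak sharpness of $X$ to control the error in $f$ from both sides. Their methods trust every client.

Trust matters more for selection than for training. A client that pushes the model away from $X$ is opposed by the others. A client that pushes it \emph{along} $X$ is not, because the training loss does not change. Such a client can report a slightly false constraint that cuts off the wanted solution. To refute the report, the server has to find a point of $X$ that violates it. This is another instance of~\eqref{eq:main}, to be solved with the same untrusted clients. We ask whether selection is possible despite this circularity, and at what cost.

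We assume that the server knows $f$ and that the clients' losses vanish on $X$, as in over-parameterized learning. A common minimizer is needed for exact fault tolerance even without an outer objective~\cite{GV}. An honest client can then answer a query $x$ with a halfspace containing $X$. Weak sharpness makes the mean squared distance from $x$ to these halfspaces at least $\dist^2(x,X)/\Gamma$, where $\Gamma$ is a condition number (Lemma~\ref{lem:sharp}).

\medskip\noindent{\bf Our contributions.} First, we give a method that tolerates $b\le\nu N/\Gamma$ Byzantine clients for any fixed $\nu<1/2$. Given a convex set that meets $X$, it finds a point of that set within $\epsilon$ of $X$ in $\cO(\Gamma\epsilon^{-2})$ rounds (Theorem~\ref{thm:core}). This solves~\eqref{eq:main} for convex, strongly convex and nonconvex $f$ (Theorem~\ref{thm:outer}). An accelerated version applies to smooth losses. Table~\ref{tab} collects the bounds.

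Second, we show that neither the threshold $N/(2\Gamma)$ nor the bound $\Gamma\epsilon^{-2}$ can be improved in our model (Theorem~\ref{thm:lower}). Thus selection tolerates as many faults as training does. For fixed $\nu<1/2$, the faults cost only a constant factor in rounds.

Third, we show that the usual defense does not achieve this. If the replies are seen only through the geometric median, Krum, the clipped mean, the coordinate-wise median or the trimmed mean, an error of order $b/N$ persists for $\exp(\Omega(nb^2/N^2))$ queries (Theorem~\ref{thm:agg}).

\begin{table}[t]
\centering\small
\caption{Rounds needed to solve~\eqref{eq:main} with $b$ Byzantine clients, up to logarithmic factors.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Inner level & Faults & Convex $f$ & Str.\ convex $f$ & Nonconvex $f$\\ \hline
Stochastic or nonsmooth & $b\le\nu N/\Gamma$, $\nu<\frac12$ & $\Gamma\epsilon^{-2}$ (optimal) & $\Gamma\epsilon^{-1}$ & $\Gamma\epsilon^{-4}$\\ \cline{2-5}
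(Assumption~\ref{as:cut}) & $b\ge N/(2\Gamma)$ & \multicolumn{3}{c|}{impossible}\\ \hline
Smooth (Assumption~\ref{as:smooth}) & $b\le N/(100\Gamma)$ & $\sqrt\Gamma\epsilon^{-1}$ & $\sqrt\Gamma\epsilon^{-1/2}$ & $\sqrt\Gamma\epsilon^{-3}$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent{\bf Related work.} Without faults, problem~\eqref{eq:main} has been treated by iterative regularization~\cite{Solodov,KY}, by bisection on the outer value~\cite{WSJ}, and by accelerated penalty methods, which attain $\cO(\epsilon^{-1})$ under smoothness and quadratic growth~\cite{CSJW}. Under quadratic growth, the two-sided bounds of~\cite{EQCY} are $\cO(\epsilon^{-8})$ rounds for convex $f$ and $\cO(\epsilon^{-6})$ for strongly convex $f$. That paper does not assume a common minimizer, and it allows a distributed convex $f$.

Byzantine-robust training mostly relies on robust aggregation~\cite{Krum,CSX,Yin}. It converges exactly for over-parameterized models~\cite{KHJ}, with a breakdown point that depends on the heterogeneity~\cite{AGGPR}. These results do not control which minimizer is reached. Gupta and Vaidya~\cite{GV} characterize exact fault tolerance by a redundancy condition. Their general algorithm collects complete descriptions of the losses and searches over subsets of clients. Zhu et al.~\cite{ZLVL} study Byzantine convex feasibility under a regularity condition close to ours, and prove convergence when $X$ is a single point. We know of no earlier polynomial bound for optimizing over a general convex $X$ in this setting.

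Removing clients on the basis of their history appears in~\cite{AAL} for identically distributed data. Random checks followed by bans appear in~\cite{GBDR}, where a peer recomputes a gradient from public data. Neither check is available for private, heterogeneous data. Our inner routines are standard~\cite{Polyak,Nedic,AT}. The new ingredients are the recursive audit and its analysis as a branching process.

\medskip\noindent{\bf Notation.} Norms are Euclidean, $\Pi_C[\cdot]$ is the projection onto $C$, and $t_+:=\max\{t,0\}$. The set $X$ is nonempty, closed and convex, and $d(x):=\dist(x,X)$. The optimal outer and inner values are $f^*$ and $h^*$. As in~\cite{EQCY}, $X$ is $\alpha$-weak sharp of order $\kappa$ if $h-h^*\ge\alpha d^\kappa$. The symbol $\tilde\cO$ hides logarithmic factors.

\section{Proposed algorithms}
In one \emph{round}, the server sends query points to clients, possibly several to one client, and receives the replies. A vector $p$ is a \emph{cut at $x$} if
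\begin{equation}\label{eq:cut}
p^\top(y-x)+\|p\|^2\le0\qquad\text{for all }y\in X.
\end{equation}
A cut satisfies $\|p\|\le d(x)$, and it remains a cut when shortened.

All our results reduce to one problem. We are given a closed ball $B$ of diameter $D$ that meets $X$, and a nonempty closed convex set $Q\subseteq B$ onto which the server can project. If $Q$ meets $X$, we must find $x\in Q$ with $d(x)<\epsilon$. In the application, $Q$ is a sublevel set of $f$ within $B$.

\subsection{The self-auditing scheme}
The server runs many \emph{tasks} in parallel. A task $(C,r)$ searches the convex set $C\subseteq B$ for a point $y$ with $d(y)<r$, and either \emph{succeeds} with a point or \emph{fails}. We call $r$ its radius. While running, it turns replies into \emph{claims} $(i,H,\omega,\rho)$. Here $H$ is a halfspace that contains $X$ according to client $i$, and the numbers $\omega$ and $\rho$ specify at what rate and from what radius on the claim is checked.

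An \emph{audit} of a claim is a task whose set lies at distance at least $r'$ from $H$, where $r'$ is its radius. If it finds a point there with $d(y)<r'$, then the claim was false, and its author is removed. Audits issue claims like any other task, and they run to their end even if their client has been removed in the meantime.

\begin{algorithm}[ht]
\caption{Self-auditing federated selection}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf input:} $B$, $Q$, $\epsilon$, a routine for tasks, and the integers $J$, $M_0$ of~\eqref{eq:JM}
\For{epoch $=1,\dots,J$}
\State start $M_0$ \emph{root} tasks $(Q,\epsilon)$
\While{some task is running}
\State advance every running task by one round
\For{each claim $(i,H,\omega,\rho)$ issued in this round}
\State draw $U\in[0,1]$ and $r'\in(0,2D]$ uniformly and independently
\State let $C':=\{y\in B:\dist(y,H)\ge r'\}$
\State {\bf if} $U\le2D\omega$, $r'\ge\rho$ and $C'\ne\emptyset$, start the audit $(C',r')$ of client $i$
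\EndFor
\State remove every client for which an audit succeeded in this round
\EndWhile
\State {\bf if} a root task succeeded, {\bf return} its point
\EndFor
\State {\bf return} ``none''
\end{algorithmic}
\end{algorithm}

The scheme rests on an imbalance. To make a feasible task of radius $r$ fail, the faulty clients must offset a larger weight of honest replies, so their claims must be false by more than $r$. These claims are audited at larger radii. To defeat the audits, the faulty clients must lie by still more. This cannot continue beyond radius $2D$.

\subsection{Stochastic and nonsmooth setting: the projection routine}
Given $\nu\in(0,1/2)$, fix $q\ge2$ such that
\begin{equation}\label{eq:q}
\frac{1-\nu}{\nu}>\Big(\frac q{q-1}\Big)^{q/(q-1)}.
\end{equation}
Such a $q$ always exists, and $q=2$ works when $\nu<1/5$. For $\gamma\in(0,1/q)$ let
\[
\theta:=\frac{1-\nu-2\gamma}{\Gamma},\quad
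\chi:=\Big(1-\frac1q\Big)\frac{1-\nu-2\gamma}{\nu+\gamma},\quad
K:=\frac{1+\gamma}{1/q-\gamma},\quad
c_0:=\frac{K(1+\gamma^2)}{(q-1)\chi^{q-1}}.
\]
As $\gamma\to0$, $\chi$ tends to $\chi_0:=(1-1/q)(1-\nu)/\nu$, and $c_0$ tends to $q/((q-1)\chi_0^{q-1})$. Condition~\eqref{eq:q} says that the last limit is less than one, which forces $\chi_0>1$. We therefore fix $\gamma$, depending only on $\nu$ and $q$, so that $\chi>1$, $c_0<1$ and $2K\gamma^2\le1$. For a confidence parameter $\ell\ge1$, put $E:=D^2/\gamma^2$ and $m:=\lceil2\Gamma\ell/\gamma^2\rceil$.

\begin{algorithm}[ht]
\caption{Projection routine for a task $(C,r)$}\label{alg:proj}
\begin{algorithmic}[1]
\State choose $x\in C$ and set $e:=0$
\Repeat
\State query $m$ independent, uniformly random clients $i_1,\dots,i_m$ at $x$
\State let $p_j$ be reply $j$ shortened to length at most $\min\{r,D\}$, or $0$ if $i_j$ has been removed
\State let $s:=\frac1m\sum_j\|p_j\|^2$; {\bf if} $s\le\theta r^2$, {\bf succeed} with $x$
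\State for each $p_j\ne0$, issue a claim of client $i_j$ with
\Statex \hspace{3em} $H:=\{y:p_j^\top(y-x)+\|p_j\|^2\le0\}$,\quad $\omega:=K\|p_j\|/(mE)$,\quad $\rho:=\chi r^2/\|p_j\|$
\State $x:=\Pi_C[x-\frac\gamma m\sum_jp_j]$ and $e:=e+s$
\Until{$e\ge E$}
\State {\bf fail}
\end{algorithmic}
\end{algorithm}

\subsection{Smooth setting: the accelerated routine}
Suppose that the losses $h_i:=\E[\tilde h_i(\cdot,\zeta_i)]$ are $L$-smooth and can be evaluated exactly. Dividing by $L$, we take $L=1$. Algorithm~\ref{alg:acc} is the accelerated method of~\cite{AT}, with $A_k:=k(k+1)/4$. The server checks every inequality of the usual convergence proof that does not involve the unknown solution. The remaining inequality is left to the audits.

\begin{algorithm}[ht]
\caption{Accelerated routine for a task $(C,r)$}\label{alg:acc}
\begin{algorithmic}[1]
\State choose $x_0=z_0\in C$
\For{$k=1,\dots,\lceil2\sqrt\Gamma D/r\rceil$}
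\State ask every client $i$ for its loss $u_i$ and gradient $g_i$ at $y_k:=(A_{k-1}x_{k-1}+\frac k2z_{k-1})/A_k$
\State let $\psi_{ik}(x):=u_i+g_i^\top(x-y_k)$; reset $u_i,g_i,\psi_{ik}$ to $0$ if $i$ has been removed or violates one of
\Statex \hspace{3em} $\|g_i\|^2\le2u_i\le2D\|g_i\|$,\quad $k\|g_i\|\le6\sqrt\Gamma D$,\quad $\psi_{ik}(x_{k-1})\le W_{i,k-1}$ (for $k\ge2$)
\State for each $p_i:=\frac k2g_i\ne0$, issue a claim of client $i$ with
\Statex \hspace{3em} $H:=\{y:\psi_{ik}(y)\le0\}$,\quad $\omega:=5\|p_i\|/(ND^2)$,\quad $\rho:=6\sqrt\Gamma Dr/\|p_i\|$
\State $z_k:=\Pi_C[z_{k-1}-\frac1N\sum_ip_i]$ and $x_k:=(A_{k-1}x_{k-1}+\frac k2z_k)/A_k$
\State $W_{ik}:=\psi_{ik}(x_k)+\frac12\|x_k-y_k\|^2$ and $\bar W_k:=\frac1N\sum_iW_{ik}$; {\bf if} $A_k\bar W_k>D^2$, {\bf fail}
\EndFor
\State {\bf succeed} with the last $x_k$
\end{algorithmic}
\end{algorithm}

\section{Main results}
We state the assumptions and relate them to weak sharpness. We then give the upper bounds, followed by the lower bounds.

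\subsection{Assumptions and upper bounds}
\begin{assumption}[Cuts]\label{as:cut}
When queried at $x$, an uncorrupted client $i$ returns a cut $P_i(x)$ at $x$, possibly using fresh randomness. For known $\Gamma\ge1$ and $\epsilon_0\ge0$,
\[
\tfrac1N\textstyle\sum_{i=1}^N\E\|P_i(x)\|^2\ge d(x)^2/\Gamma\qquad\text{whenever }d(x)\ge\epsilon_0.
\]
\end{assumption}

\begin{assumption}[Smooth losses]\label{as:smooth}
Each $h_i$ is convex, nonnegative and $L$-smooth, $h^*=0$, and $X$ is $\alpha$-weak sharp of order $2$, where $\alpha\le L$ and both constants are known. An uncorrupted client returns $h_i(x)$ and $\nabla h_i(x)$. We put $\Gamma:=2L/\alpha$ and $\epsilon_0:=0$.
\end{assumption}

\begin{assumption}[Faults]\label{as:fault}
An adversary controls a fixed unknown set of at most $b$ clients, where $1\le b\le\nu N/\Gamma$ and $\nu<1/2$. It knows the problem and everything that has happened so far, including the honest replies of the current round. It does not know the server's future random draws. The server knows $b$, $\nu$ and the sender of each reply.
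\end{assumption}

The target is the solution of the original problem~\eqref{eq:main}, which includes the true losses of the corrupted clients. The next lemma shows that one stochastic Polyak step~\cite{Polyak} provides the cuts.

\begin{lemma}\label{lem:sharp}
Let each $\tilde h_i(\cdot,\zeta_i)$ be convex, nonnegative and at most $\Delta$ on $X$. Let $X$ be $\alpha$-weak sharp of order $\kappa$. For a fresh sample with loss $u$ and subgradient $g$ at $x$, let $P_i(x):=(u-\Delta)g/\|g\|^2$ if $u>\Delta$, and $P_i(x):=0$ otherwise. Then Assumption~\ref{as:cut} holds in the following cases.

\noindent[Case i] The sample losses are $L$-smooth and $\kappa=2$. If $\Delta=0$, take $\Gamma=2L/\alpha$ and $\epsilon_0=0$. In general, take $\Gamma=4L/\alpha$ and $\epsilon_0=2\sqrt{\Delta/\alpha}$.

\noindent[Case ii] The sample losses are $L$-Lipschitz, $\kappa=1$ and $\Delta=0$. Take $\Gamma=L^2/\alpha^2$ and $\epsilon_0=0$.
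\end{lemma}

For a feasibility problem $X=\bigcap_iC_i$ with $P_i(x)=x-\Pi_{C_i}[x]$, Assumption~\ref{as:cut} is the linear regularity condition of~\cite{BB} and \cite[Example~2]{EQCY}.

\begin{theorem}[Selection with Byzantine clients]\label{thm:core}
Let Assumption~\ref{as:fault} hold, let $0<\epsilon\le D$ with $\epsilon\ge\epsilon_0$, and let $\delta\in(0,1)$. Take $\ell:=c\ln(2ND/(\epsilon\delta))$ with a large enough constant $c$. In both cases below, with probability at least $1-\delta$, Algorithm~\ref{alg:main} removes no honest client, returns a point whenever $Q\cap X\ne\emptyset$, and returns only a point $x\in Q$ with $d(x)<\epsilon$.

\noindent[Case i] Under Assumption~\ref{as:cut}, with Algorithm~\ref{alg:proj}, it uses
\[
\cO\big(\Gamma D^2/\epsilon^2\big)\ \text{rounds}\qquad\text{and}\qquad\cO\big(b\,\Gamma^2\ell^2(D/\epsilon)^q\big)\ \text{queries in expectation.}
\]
All constants depend only on $\nu$ and $q$, and one may take $q=2$ if $\nu<1/5$.

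\noindent[Case ii] Under Assumption~\ref{as:smooth} and $\nu\le1/100$, with Algorithm~\ref{alg:acc}, it uses
\[
\cO\big(\sqrt\Gamma\,(D/\epsilon)\ln(2D/\epsilon)\big)\ \text{rounds}\qquad\text{and}\qquad\cO\big(bN\sqrt\Gamma\,\ell^2(D/\epsilon)^6\big)\ \text{queries in expectation.}
\]
\end{theorem}

\begin{remark}
For $\nu<1/5$, Case i uses $\tilde\cO(N\Gamma D^2/\epsilon^2)$ queries in total. Up to logarithmic factors, this is the traffic of a fault-free method that queries each client once in each of $\Gamma D^2/\epsilon^2$ rounds.
\end{remark}

\begin{theorem}[Outer objectives]\label{thm:outer}
Let $\mathcal R(s):=\Gamma s^2$ in Case i of Theorem~\ref{thm:core}, and $\mathcal R(s):=\sqrt\Gamma s$ in Case ii. Repeated calls to Algorithm~\ref{alg:main} achieve the following with probability at least $1-\delta$.

\noindent[Case i] Let $f$ be convex, let $x^*\in B$ solve~\eqref{eq:main}, and let $f$ be $G$-Lipschitz within distance $2D$ of $x^*$. Then $\tilde\cO(\mathcal R(D/\epsilon))$ rounds yield $x$ with $d(x)<\epsilon$ and $|f(x)-f^*|\le G\epsilon$.

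\noindent[Case ii] If $f$ is also $\mu_f$-strongly convex, then $\tilde\cO\big(\mathcal R(1+\sqrt{G/(\mu_f\epsilon)})\big)$ rounds suffice, and $\|x-x^*\|\le\epsilon+2\sqrt{G\epsilon/\mu_f}$.

\noindent[Case iii] Let $f$ be $L_f$-smooth, $G$-Lipschitz and bounded below, but possibly nonconvex. Let $\epsilon_0=0$, $\epsilon\le G$ and $\lambda>0$, and put $F_\lambda:=f+d^2/(2\lambda)$. From $y^0$ with $d(y^0)\le2\lambda G$, a point $y$ with $\|\nabla F_\lambda(y)\|\le\epsilon$ and $d(y)\le2\lambda G$ is found in
\[
\tilde\cO\Big(\big(1+(L_f+\lambda^{-1})(F_\lambda(y^0)-\inf f)\,\epsilon^{-2}\big)\,\mathcal R(G/\epsilon)\Big)\ \text{rounds.}
\]
\end{theorem}

\subsection{Lower bounds}
\begin{theorem}[Optimality]\label{thm:lower}
Consider randomized methods that access the clients as in Assumption~\ref{as:cut}, with $\epsilon_0=0$.

\noindent[Case i] If $b\ge N/(2\Gamma)$, no method finds $x$ with $d(x)<1/2$ with probability greater than $1/2$ on all instances with $X\subseteq[0,1]$.

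\noindent[Case ii] Let $\Gamma\ge36$, $D=2$ and $\epsilon\le1/12$, and let all clients be honest. Suppose that a method makes at most $S$ queries per round and, whenever $Q$ meets $X$, finds $x\in Q$ with $d(x)<\epsilon$ with probability at least $1/2$. Then it needs $\Omega(\Gamma/\epsilon^2)$ rounds once $n$ exceeds a fixed polynomial in $\Gamma$, $1/\epsilon$ and $\ln S$.
\end{theorem}

Taking $f=\dist(\cdot,Q)$ transfers Case ii to problem~\eqref{eq:main}. Both proofs adapt known arguments: indistinguishability as in~\cite{GV,AGGPR}, and Nemirovski's parallel lower bound~\cite{Nem}.

A method is \emph{aggregate-only} for a rule $\mathrm{Agg}$ if, at each query point, it observes only $\mathrm{Agg}$ of the $N$ replies. It may know $f$ and use any amount of memory, randomness and computation. An example is the regularized iteration $x-\gamma_t(\mathrm{Agg}+\eta_t\nabla f(x))$, under any tuning. The \emph{clipped mean} shortens all replies to at most the $(b+1)$-th largest norm and averages them.

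\begin{theorem}[Robust aggregation does not select]\label{thm:agg}
Let $n$ and $N-b$ be even, and let $0<\beta:=b/N\le1/10$. Let $\mathrm{Agg}$ be the geometric median, Krum, the clipped mean, the coordinate-wise median or the coordinate-wise trimmed mean. Let $f(x):=-\mathbf 1^\top x/\sqrt n$. There are an attack and a random instance of Assumption~\ref{as:cut}, with $\Gamma=2$, $\epsilon_0=0$ and $X$ in the unit ball, such that the output $\hat x$ of every aggregate-only method with $S$ queries satisfies
\[
\mathbb P\big[\max\{d(\hat x),\,f(\hat x)-f^*\}\ge\beta/96\big]\ge1-(S+2)\exp(-n\beta^2/2048).
\]
For the first three rules, the honest replies are exact gradients of convex $1$-smooth losses.
\end{theorem}

\begin{remark}
This failure is specific to selection. For deterministic cuts and $\epsilon_0=0$, a step with the clipped mean multiplies $d^2$ by at most $1-1/\Gamma+5b/N$. Indeed, an honest clipped reply $p$ lowers the squared distance to $\Pi_X[x]$ by at least $\|p\|^2$, a faulty one raises it by at most $3d(x)^2$, and at most $2b$ replies are faulty or clipped. So this rule trains at a linear rate when $\nu<1/5$.
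\end{remark}

\section{Convergence analysis}
We first analyze Algorithm~\ref{alg:main} for an abstract routine, and then verify the required conditions for Algorithms~\ref{alg:proj} and~\ref{alg:acc}.

\subsection{The self-auditing scheme}
We use the following standard form of the Chernoff bound.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_T$ be adapted to a filtration $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, $\xi_t$ is a finite sum of independent $[0,1]$-valued variables. Let $Z:=\sum_t\E[\xi_t\mid\mathcal F_{t-1}]$ and $\eta\in(0,1]$. Then each of the two inequalities
\[
(1-\eta)Z-\ell/\eta\le\textstyle\sum_t\xi_t\le(1+\eta)Z+\ell/\eta
\]
fails with probability at most $\exp(-\ell)$.
\end{lemma}

The conditions on a routine involve constants $a\in\{1,2\}$, $q\ge2$, $\chi>1$, $c_0<1$, $c_1>0$, $\gamma\in(0,1]$, an integer $m$, and a function $T(r)$ proportional to $r^{-a}$ with $T(2D)\ge1$. They concern a task $(C,r)$ with $\epsilon\le r\le2D$. Sums without an index run over all claims of that task. The first two conditions must hold in every execution.

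\begin{itemize}
\item[(C1)] The task lasts at most $T(r)$ rounds. Each round has $m$ slots, filled either by independent uniform clients or by each client once. A slot yields at most one claim, and none if its client has been removed. Each claim satisfies
\[
\rho\ge\chi r,\qquad2D\omega\le1,\qquad\omega\le\bar\omega(r):=\frac{c_1\Gamma}{m\,r\,T(r)},\qquad\max_{y\in B}\dist(y,H)\le2D.
\]
Claims of honest clients satisfy $X\subseteq H$.
\item[(C2)] $\sum\omega\int_\rho^\infty(r/r')^q\,dr'\le c_0$.
\end{itemize}
Each round of a task may be \emph{irregular}, with probability at most $2\exp(-\ell)$ given the past. The last two conditions must hold if the task has no irregular round and no honest client is removed before its last round.
\begin{itemize}
\item[(C3)] If the task succeeds with $y$, then $y\in C$ and $d(y)<r$.
\item[(C4)] If the task fails and $x^*\in C\cap X$, then $\sum\omega\,(\dist(x^*,H)-\rho)_+\ge1+\gamma$.
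\end{itemize}
Condition (C2) says that the cost of the audits is subcritical. Condition (C4) says that a feasible task can fail only by exposing more than one unit of probability for new feasible audits.

Let $\Lambda:=1$ if $a=2$, and $\Lambda:=\ln(2D/\epsilon)$ if $a=1$. Then $\int_r^{2D}T(r')\,dr'\le\Lambda rT(r)$ for $r\ge\epsilon$. We set
\begin{equation}\label{eq:JM}
J:=\lceil12c_1\Lambda/\gamma\rceil,\qquad M_0:=\lceil6b\ell/\gamma\rceil.
\end{equation}

\begin{proposition}\label{prop:audit}
Let Assumption~\ref{as:fault} and (C1)--(C4) hold, and define
\[
T_*:=\frac{\chi\,T(\epsilon)}{\chi-1},\qquad I:=\frac{JM_0T(\epsilon)}{1-c_0}\Big(\frac{2D}\epsilon\Big)^{q-a}.
\]
Algorithm~\ref{alg:main} uses at most $JT_*$ rounds, and at most $mI$ queries in expectation. The three correctness statements of Theorem~\ref{thm:core} hold with probability at least $1-(2I+J+JNT_*)\exp(-\ell)$.
\end{proposition}

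\begin{proof}
\emph{Step 1: cost.} Call an audit a child of the task that issued its claim. A task of generation $g$ has radius at least $\chi^g\epsilon$, and it starts at most one round after its parent ends. Hence an epoch lasts at most $\sum_{g\ge0}\chi^{-ag}T(\epsilon)\le T_*$ rounds.

A claim creates a child whose radius has density at most $\omega$ on $[\rho,2D]$. By (C2), the expected sum of $(\epsilon/r)^q$ over one generation is at most $c_0$ times that over the preceding one. Over an epoch it is thus at most $M_0/(1-c_0)$. Since $T(r)\le T(\epsilon)(2D/\epsilon)^{q-a}(\epsilon/r)^q$, the expected total duration of all tasks is at most $I$. This gives the query bound. It also shows that some irregular round occurs with probability at most $2I\exp(-\ell)$.

\emph{Step 2: soundness.} Suppose that no round is irregular. If honest clients are removed, consider the first. By (C3), its audit succeeded with a point $y$ such that $d(y)<r'\le\dist(y,H)$. This contradicts $X\subseteq H$. So no honest client is removed, and (C3) and (C4) apply to all tasks. In particular, a returned point lies in $Q$ and has $d(x)<\epsilon$.

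\emph{Step 3: many feasible tasks succeed.} Fix $x^*\in Q\cap X$ and an epoch. Call a task \emph{marked} if $x^*$ lies in its set and in the sets of all its ancestors. Let $M\ge M_0$ be the number of marked tasks in the epoch, and let $Y$ be the number of them that succeed.

The set of an audit contains $x^*$ exactly when $r'\le\dist(x^*,H)$. Condition on everything up to and including the replies of a round. The claims of marked tasks then create marked children independently, each with probability $\omega(\dist(x^*,H)-\rho)_+$. Here we used $2D\omega\le1$ and $\dist(x^*,H)\le2D$. Let $Z$ be the sum of these probabilities over the epoch. By Lemma~\ref{lem:conc} with $\eta=\gamma/4$, except with probability $\exp(-\ell)$,
\[
M-M_0\ge(1-\gamma/4)Z-4\ell/\gamma.
\]
If no round is irregular, (C4) gives $Z\ge(1+\gamma)(M-Y)$. As $M_0\ge4\ell/\gamma$, we get $M\ge(1+\gamma/2)(M-Y)$, and so
\begin{equation}\label{eq:many}
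Y\ge\gamma M/3.
\end{equation}

\emph{Step 4: the successes cannot be concentrated on few clients.} Fix a client $i$ and a round $\tau\le T_*$ of the epoch. We may suppose that a pair $(U,r')$ is drawn for every slot, whether or not the slot yields a claim. Let $V_{i,\tau}$ count the slots, of marked tasks and in rounds $t\le\tau$, that hold client $i$ and satisfy
\[
U\le2D\bar\omega(r),\qquad r'\ge r,\qquad T(r')\ge\tau-t,
\]
where $r$ is the radius of the task. These events do not involve the replies, so they are independent given the history before round $t$. For a given $r'$, at most $T(r')+1\le2T(r')$ values of $t$ qualify. The conditional means contributed by one marked task therefore sum to at most
\[
\frac mN\,\bar\omega(r)\int_r^{2D}2T(r')\,dr'\le\frac{2c_1\Lambda\Gamma}N.
\]
By Lemma~\ref{lem:conc} with $\eta=1$ and a union bound, except with probability $NT_*\exp(-\ell)$,
\begin{equation}\label{eq:few}
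V_{i,\tau}\le4c_1\Lambda\Gamma M/N+\ell\qquad\text{for all }i\text{ and }\tau.
\end{equation}

Suppose that a marked audit of client $i$ succeeds. Then $i$ is removed at the end of some round $\tau_i$ of this epoch. Every successful audit of $i$ is created in a round $t\le\tau_i$, because removed clients make no claims. It ends in round $\tau_i$ or later, because the first success causes the removal. Hence $T(r')\ge\tau_i-t$. It follows that at most $V_{i,\tau_i}$ marked audits of $i$ succeed.

\emph{Step 5: conclusion.} Exclude all the exceptional events above, in all $J$ epochs. Consider an epoch in which no root succeeds, and let $k$ clients be removed in it. By Step 2, $k\le b$. All $Y$ marked successes are audits, so~\eqref{eq:many} and~\eqref{eq:few} give
\[
\frac{\gamma M}3\le k\,\frac{4c_1\Lambda\Gamma M}N+b\ell\le k\,\frac{4c_1\Lambda\Gamma M}N+\frac{\gamma M}6.
\]
Thus $k\ge\gamma N/(24c_1\Lambda\Gamma)$. If this happened in all $J$ epochs, at least $N/(2\Gamma)>b$ clients would be removed, contradicting Step 2. So a root succeeds.
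\end{proof}

\subsection{The two routines}
\begin{proposition}\label{prop:proj}
Under Assumptions~\ref{as:cut} and~\ref{as:fault}, with $\epsilon\ge\epsilon_0$, Algorithm~\ref{alg:proj} satisfies (C1)--(C4) with $a=2$, $T(r)=2E/(\theta r^2)$ and $c_1=2K/(\theta\Gamma)$.
\end{proposition}

\begin{proof}
(C1) Every round before the last adds more than $\theta r^2$ to $e$ and leaves $e<E$. Also $E/(\theta r^2)\ge1$, since $r\le2D$, $\gamma\le1/2$ and $\theta\le1$. So there are at most $T(r)$ rounds. From $\|p_j\|\le r$ we get $\rho\ge\chi r$ and $\omega\le Kr/(mE)=\bar\omega(r)$. From $\|p_j\|\le D$ we get $2D\omega\le2K\gamma^2\le1$, and $\dist(y,H)\le\|y-x\|+\|p_j\|\le2D$ for $y\in B$. Honest claims are true by~\eqref{eq:cut}.

(C2) The final value of $e$ is at most $E+D^2=(1+\gamma^2)E$. Since $q\ge2$ and $\|p_j\|\le r$,
\[
\sum\omega\int_\rho^\infty\Big(\frac r{r'}\Big)^qdr'=\sum\frac{K\|p_j\|^qr^{2-q}}{mE(q-1)\chi^{q-1}}\le\frac{Ke}{E(q-1)\chi^{q-1}}\le c_0.
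\]

Call a round irregular if (a) more than $(\nu+\gamma)m/\Gamma$ slots hold faulty clients, or (b) $d(x)\ge r$ and $\frac1m\sum_j\xi_j\le\theta$. Here $\xi_j:=\|P_{i_j}(x)\|^2/d(x)^2$ if $i_j$ is honest, and $\xi_j:=0$ otherwise. The $\xi_j$ are independent and lie in $[0,1]$. Every cut has length at most $d(x)$, so Assumption~\ref{as:cut} gives $\E\xi_j\ge1/\Gamma-b/N\ge(1-\nu)/\Gamma$. Apply Lemma~\ref{lem:conc} with $\eta=\gamma$, noting that $\ell/(\gamma m)\le\gamma/(2\Gamma)$ and
\[
(1+\gamma)\nu+\gamma/2\le\nu+\gamma,\qquad(1-\gamma)(1-\nu)-\gamma/2>1-\nu-2\gamma.
\]
Each of (a) and (b) thus has probability at most $\exp(-\ell)$.

(C3) If $d(x)\ge r$, then $r\le D$, and an honest slot has $\|p_j\|^2/r^2=\min\{1,\|P_{i_j}(x)\|^2/r^2\}\ge\xi_j$. As (b) does not occur, $s>\theta r^2$, and the task does not succeed at $x$.

(C4) Let $v_j$ be the distance from $x^*$ to the halfspace of slot $j$, with $v_j:=0$ if $p_j=0$. Then $p_j^\top(x^*-x)+\|p_j\|^2\le\|p_j\|v_j$. Since $x^*\in C$, the next iterate $x^+$ satisfies
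\[
\|x^+-x^*\|^2\le\frac1m\sum_j\|x-\gamma p_j-x^*\|^2\le\|x-x^*\|^2-\gamma(2-\gamma)s+\frac{2\gamma}m\sum_j\|p_j\|v_j.
\]
We sum over the rounds of a failed task and use $D^2=\gamma^2E\le\gamma^2e$. This gives
\[
\tfrac1m\textstyle\sum\|p_j\|v_j\ge(1-\gamma/2)e-D^2/(2\gamma)\ge(1-\gamma)e.
\]
Only faulty slots have $v_j>0$. As (a) does not occur, subtracting $\chi r^2$ from each of their terms lowers the left side, in each round, by at most
\[
\chi r^2(\nu+\gamma)/\Gamma=(1-1/q)\theta r^2\le(1-1/q)s.
\]
Therefore
\[
\sum\omega(v_j-\rho)_+=\frac K{mE}\sum\big(\|p_j\|v_j-\chi r^2\big)_+\ge\frac KE\Big(\frac1q-\gamma\Big)e\ge1+\gamma.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:acc}
Under Assumptions~\ref{as:smooth} and~\ref{as:fault}, with $\nu\le1/100$, Algorithm~\ref{alg:acc} satisfies (C1)--(C4) with no irregular rounds and with
\[
a=1,\quad T(r)=4\sqrt\Gamma D/r,\quad m=N,\quad q=6,\quad\chi=2,\quad c_0=2/3,\quad c_1=60,\quad\gamma=1/4.
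\]
\end{proposition}

\begin{proof}
The check $\|g_i\|^2\le2u_i$ implies $W_{ik}\ge0$. So a reply that has been reset to zero passes all the checks, and we may use the checked inequalities for every $i$. Write $\bar\psi_k:=\frac1N\sum_i\psi_{ik}$, and note that $\|y_k-x_{k-1}\|\le2D/(k+1)$.

(C1) The bound on the duration holds because $2\sqrt\Gamma D/r\ge1$. From $\|p_i\|\le3\sqrt\Gamma D$ we get $\rho\ge2r$ and $\omega\le15\sqrt\Gamma/(ND)=\bar\omega(r)$. Since $N\ge100\Gamma$, we have $2D\omega\le1$. From $u_i\le D\|g_i\|$ we get $\dist(y,H)\le2D$ on $B$. For an honest client, $\psi_{ik}\le h_i$, and $h_i=0$ on $X$.

(C2) Let $s_k:=\frac1N\sum_i\|p_i\|^2$ in round $k$. The checks give $\|g_i\|\le2D$, so $s_1\le D^2$. For $k\ge2$ the task did not fail in round $k-1$, and hence
\[
s_k\le\frac{k^2}2\bar\psi_k(y_k)\le\frac{k^2}2\Big(\bar W_{k-1}+\frac{2\sqrt{s_k}}k\cdot\frac{2D}{k+1}\Big)\le4D^2+2D\sqrt{s_k}.
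\]
Thus $s_k\le16D^2$. Using $\rho\ge2r$,
\[
\sum\frac{\omega r^6}{5\rho^5}\le\sum\frac{\omega r^2}{80\rho}=\sum_k\frac{s_kr}{96\sqrt\Gamma D^3}\le\frac{rT(r)}{6\sqrt\Gamma D}=\frac23.
\]

(C3) With $L=1$ we have $h\ge2d^2/\Gamma$, and every true loss satisfies
\[
h_i\le d^2/2,\qquad\|\nabla h_i\|\le d,\qquad\|\nabla h_i\|^2\le2h_i\le2d\,\|\nabla h_i\|.
\]
We show by induction that honest replies pass the checks. For $k=1$ this follows from $d(y_1)\le D$. Suppose that they pass in round $k$ and that the task does not fail there. By smoothness, $h_i(x_k)\le W_{ik}$ for honest $i$. As all $W_{ik}\ge0$,
\[
\frac{D^2}{A_k}\ge\bar W_k\ge\Big(\frac2\Gamma-\frac b{2N}\Big)d(x_k)^2\ge\frac{d(x_k)^2}\Gamma,\qquad\text{so}\qquad d(x_k)<\frac{2\sqrt\Gamma D}k.
\]
Then $d(y_{k+1})\le d(x_k)+2D/(k+2)\le6\sqrt\Gamma D/(k+1)$, and also $d(y_{k+1})\le D$. By convexity, $\psi_{i,k+1}(x_k)\le h_i(x_k)\le W_{ik}$. So honest replies pass in round $k+1$. In the last round the displayed bound gives $d(x_k)<r$.

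(C4) We have $x_k-y_k=\frac k{2A_k}(z_k-z_{k-1})$ and $k^2/4\le A_k$. The point $z_k$ minimizes the $1$-strongly convex function $\frac k2\bar\psi_k+\frac12\|\cdot-z_{k-1}\|^2$ over $C$. Hence
\begin{align*}
A_k\bar W_k&\le A_{k-1}\bar\psi_k(x_{k-1})+\tfrac k2\bar\psi_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2\\
&\le A_{k-1}\bar W_{k-1}+\tfrac k2\bar\psi_k(x^*)+\tfrac12\|z_{k-1}-x^*\|^2-\tfrac12\|z_k-x^*\|^2,
\end{align*}
where the term with $A_0=0$ is absent. A failure thus implies $\sum_k\frac k2\bar\psi_k(x^*)>D^2/2$. For a claim with $v:=\dist(x^*,H)$ we have $\frac k2\psi_{ik}(x^*)\le\|p_i\|v$, and at most $bT(r)$ claims have $v>0$. Therefore
\[
\sum\omega(v-\rho)_+=\frac5{ND^2}\sum\big(\|p_i\|v-6\sqrt\Gamma Dr\big)_+\ge5\Big(\frac12-\frac{24b\Gamma}N\Big)\ge\frac54.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Combine Proposition~\ref{prop:audit} with Proposition~\ref{prop:proj} or~\ref{prop:acc}. In both cases $M_0=\cO(b\ell)$. In Case i, $J=\cO(1)$, $T_*=\cO(\Gamma D^2/\epsilon^2)$ and $m=\cO(\Gamma\ell)$. In Case ii, $J=\cO(\ln(2D/\epsilon))$, $T_*=\cO(\sqrt\Gamma D/\epsilon)$ and $m=N$. This gives the bounds on rounds and queries. Since $b,\Gamma\le N$, the quantity $2I+J+JNT_*$ is at most $\ell$ times a polynomial in $N$ and $D/\epsilon$. The failure probability is therefore at most $\delta$ when $c$ is large enough.
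\end{proof}

\subsection{Convex, strongly convex and nonconvex cases}
\begin{proof}[Proof of Theorem~\ref{thm:outer}]
We divide $\delta$ equally among the calls to Algorithm~\ref{alg:main} and suppose that all of them are correct. Each call starts with all clients present.

[Case i] We bisect on the outer value, as in~\cite{WSJ}. Start from $[\min_Bf,\max_Bf]$, which has length at most $GD$. A call with $Q=B$ returns a point for its upper end. At a midpoint $t$, call Algorithm~\ref{alg:main} with $Q=B\cap\{f\le t\}$. If a point is returned, make $t$ the upper end. Otherwise $x^*\notin Q$, so $t<f^*$, and we make $t$ the lower end. After $\lceil\log_2(D/\epsilon)\rceil$ steps, the last returned point has $d(x)<\epsilon$ and $f(x)\le f^*+G\epsilon$. Also $f(x)\ge f(\Pi_X[x])-G\epsilon\ge f^*-G\epsilon$.

[Case ii] A point produced by Case i at accuracy $\epsilon'$ satisfies $\frac{\mu_f}2\|\Pi_X[x]-x^*\|^2\le f(\Pi_X[x])-f^*\le2G\epsilon'$. So $x^*$ lies in the ball of radius $\epsilon'+2\sqrt{G\epsilon'/\mu_f}$ around $x$. We apply Case i again at accuracy $\epsilon'/2$, using the smaller of this ball and $B$. Start with $\epsilon'=2^j\epsilon\in(D/2,D]$ and stop at $\epsilon$. In each of the $j+1$ stages, the ratio of diameter to accuracy is $\cO(1+\sqrt{G/(\mu_f\epsilon)})$.

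[Case iii] We use the outer loop of~\cite{EQCY}. The function $F_\lambda$ is $(L_f+\lambda^{-1})$-smooth, with gradient $\nabla f(y)+(y-\Pi_X[y])/\lambda$. Given $y$ with $d(y)\le2\lambda G$, apply Case ii to $\frac12\|\cdot-y\|^2$ on the ball of radius $2\lambda G$ around $y$. The Lipschitz constant there is $G':=10\lambda G$. With accuracy $(\lambda\epsilon/4)^2/(16G')$, we obtain $x$ with $\|x-\Pi_X[y]\|\le\lambda\epsilon/4$ in $\tilde\cO(\mathcal R(G/\epsilon))$ rounds.

The vector $\hat g:=\nabla f(y)+(y-x)/\lambda$ is within $\epsilon/4$ of $\nabla F_\lambda(y)$. If $\|\hat g\|\le3\epsilon/4$, we stop. Otherwise we move to $y^+:=y-s\hat g$, where $s:=(L_f+\lambda^{-1})^{-1}\le\lambda$. Then
\[
d(y^+)\le(1-s/\lambda)d(y)+s(G+\epsilon/4)\le2\lambda G,
\]
and $F_\lambda$ decreases by at least $s(\|\hat g\|^2/2-\epsilon\|\hat g\|/4)\ge3s\epsilon^2/32$. This bounds the number of steps.
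\end{proof}

\subsection{Aggregate-only methods}
It is known that faulty clients can move a robust aggregate within the spread of the honest replies~\cite{BBG,Hoang}. We use this freedom to make a long solution set look like a single point.

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Let $\sigma:=\beta/16$ and $N_1:=(N-b)/2$. Let $w$ have independent coordinates in $\{\pm1/\sqrt n\}$ with mean $\sigma/\sqrt n$, and let $X$ be the segment $[0,w]$. At a query $x$, put $c:=(x-\Pi_X[x])/2$. The true reply of each corrupted client is $2c$. Of the honest clients, $N_1$ reply $c+v$ and $N_1$ reply $c-v$, with $v$ as follows.

For the first three rules, $v:=c$. The replies are then the gradients of $d^2/2$ and of the zero function. For the coordinate-wise rules, $v:=\|c\|w'$, where $w'$ is $w$ with the signs of its first $n/2$ coordinates flipped. Since $w'\perp w$, every $y\in X$ satisfies
\[
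(c\pm v)^\top(y-x)+\|c\pm v\|^2\le-2(c\pm v)^\top c+\|c\pm v\|^2=0.
\]
In both cases Assumption~\ref{as:cut} holds with $\Gamma=2$, and $\|v\|=d(x)/2$.

Call $x$ \emph{typical} if $x^\top w\le2\sigma\|x\|$. Then $\|\Pi_X[x]\|\le2\sigma\|x\|$ and $d(x)\ge\|x\|/2$. Thus $x/2=c+u$, where $u:=\Pi_X[x]/2$ has $\|u\|\le\beta\|v\|/4$. For the second choice of $v$, the same inequality holds in each coordinate. At a typical $x$, the faulty clients can force $\mathrm{Agg}=x/2$ by sending a common reply. This is clear for $x=0$, so let $x\ne0$.

\emph{Geometric median.} They send $c+u$. The unit vectors from $c+u$ towards $c\pm v$ are within $\beta/2$ of $\pm v/\|v\|$. Their sum over the honest clients has norm at most $N_1\beta<b$. So $c+u$ is the unique minimizer of the sum of distances.

\emph{Krum.} This rule returns the reply with the least sum of squared distances to its $N-b-2$ nearest other replies. They send $c+u$, whose score is at most $(N-2b)(1+\beta/4)^2\|v\|^2<N\|v\|^2$. An honest reply has score at least $4(N_1-b-1)\|v\|^2\ge N\|v\|^2$.

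\emph{Clipped mean.} They send $c+u/\beta$. Its norm is less than the threshold $2\|c\|$, so nothing is clipped and the mean is $c+u$.

\emph{Coordinate-wise median and trimmed mean.} They send $c+u$ and $c+(N-2b)u/b$, respectively. In each coordinate this value lies between the two honest values. So the median, and the mean after deleting the $b$ largest and $b$ smallest values, equal $c+u$.

Now run the method with the answer $x/2$ to every query $x$. Its queries and its output are independent of $w$. By Hoeffding's inequality, each of these $S+1$ points is atypical with probability at most $\exp(-n\sigma^2/2)$, and $f(w)>-\sigma/2$ with probability at most $\exp(-n\sigma^2/8)$. Outside these events, this run coincides with the attacked run, and
\[
\max\{d(\hat x),f(\hat x)-f^*\}\ge\max\{\|\hat x\|/2,\ \sigma/2-\|\hat x\|\}\ge\sigma/6=\beta/96.\qedhere
\]
\end{proof}

\section{Concluding Remarks}
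For weak sharp over-parameterized problems, Byzantine clients cannot dictate the selected solution until they are numerous enough to make training itself impossible in the worst case. Below that threshold, recursive audits recover the optimal fault-free number of rounds up to a factor depending on $\nu$, whereas the standard aggregation rules need exponentially many queries.

The results require persistent client identities, a known bound on $\Gamma$, an outer objective held by the server, and exact or approximate interpolation. The query exponent $q$ grows without bound as $\nu\to1/2$, and we do not know whether this is necessary. In the smooth case, we do not claim that the constant $1/100$ or the exponent $6$ is optimal. We have not tested the methods numerically.

\section{Appendix}
{\bf A\quad Proof of Lemma~\ref{lem:sharp}}
\begin{proof}
For $y\in X$, convexity gives $u+g^\top(y-x)\le\Delta$. If $u>\Delta$, this shows that $g\ne0$ and that~\eqref{eq:cut} holds. In Case i, nonnegativity and smoothness give $\|g\|^2\le2Lu$. Hence $\|P_i(x)\|^2\ge(u-2\Delta)/(2L)$, which also holds trivially for $u\le\Delta$. Averaging yields the lower bound $(\alpha d(x)^2-2\Delta)/(2L)$, and both statements follow. In Case ii, $\|P_i(x)\|\ge u/L$, and Jensen's inequality yields the lower bound $h(x)^2/L^2\ge\alpha^2d(x)^2/L^2$.
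\end{proof}

\noindent{\bf B\quad Proof of Lemma~\ref{lem:conc}}
\begin{proof}
For $z\in[0,1]$ we have $\exp(\pm\eta z)\le1+(\pm\eta+\eta^2)z$. By conditional independence,
\[
\E[\exp(\pm\eta\xi_t)\mid\mathcal F_{t-1}]\le\exp\big((\pm\eta+\eta^2)\,\E[\xi_t\mid\mathcal F_{t-1}]\big).
\]
So $\exp(\pm\eta\sum_t\xi_t-(\pm\eta+\eta^2)Z)$ has mean at most one, and Markov's inequality applies.
\end{proof}

\noindent{\bf C\quad Proof of Theorem~\ref{thm:lower}}
\begin{proof}
{[Case i]} Let $k:=\lceil N/\Gamma\rceil$, so that $k\le2b$. In instance $j\in\{0,1\}$ we have $X=\{j\}$, the first $k$ clients reply $x-j$, and the others reply $0$. In either instance, by corrupting at most $\lceil k/2\rceil\le b$ clients, the adversary can make the first $\lfloor k/2\rfloor$ clients reply $x$ and the next $\lceil k/2\rceil$ reply $x-1$. The two instances then look the same, and no output is correct for both.

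[Case ii] Let $\sigma:=\sqrt\Gamma/6\ge1$, $M:=2\lfloor\sigma^2/(128\epsilon^2)\rfloor\ge2$ and $c:=1/(2\sqrt M)$. Then $M=\Omega(\Gamma/\epsilon^2)$ and $\epsilon/\sigma\le c/4$. Let $v_1,\dots,v_M$ be a uniformly random orthonormal system in $\R^{n-1}$. For $x=(y,t)\in\R^{n-1}\times\R$, give every client the loss
\[
h(y,t):=\max\{0,\ 3(\|y\|-1),\ -3t,\ \psi_1,\dots,\psi_M\},\qquad\psi_j:=v_j^\top y+c(2-j/M)-t/\sigma.
\]
Clients reply with the Polyak step for the first maximizing piece. Let $B$ be the unit ball and $Q:=B\cap\{t=0\}$. The point $(-2c\sum_jv_j,0)$ lies in $Q\cap X$.

From any $x$, the set $\{\|y\|\le1,\ t\ge0\}$ is reached by moving $y$, and raising $t$, by at most $h(x)/3$ each. All $\psi_j$ are then at most $4h(x)/3$, so raising $t$ by a further $4\sigma h(x)/3$ reaches $X$. Hence $d\le2\sigma h$. As $h$ is $3$-Lipschitz, Lemma~\ref{lem:sharp} gives Assumption~\ref{as:cut} with constant $36\sigma^2=\Gamma$.

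Consider a method with at most $M/2$ rounds, and treat its output as a query in round $M/2+1$. In an auxiliary run, answer round $k$ after deleting the pieces $\psi_j$ with $j>k$. The queries of round $k$ then depend only on $v_1,\dots,v_{k-1}$ and on the method's randomness. Given these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. So a query with $\|y\|\le3$ satisfies
\[
\mathbb P\big[|v_j^\top y|\ge c/(2M)\big]\le2\exp\big(-(n-M)/(288M^3)\big).
\]
If $n$ is at least a large constant times $M^3\ln(MS)$, then with probability greater than $1/2$ none of these events occurs. In that case the deleted pieces are never maximal. For $\|y\|\le3$, they are smaller than $\psi_k$. For $\|y\|>3$,
\[
\psi_j\le\|y\|+1+(-t)_+<2(\|y\|-1)+(-t)_+\le\max\{3(\|y\|-1),-3t\}.
\]
So the auxiliary run is the true run, and an output $(y,0)\in Q$ has $\psi_j\ge c/2$ for all $j>M/2$. If some $(y',t')\in X$ were within $\epsilon$ of it, then $v_j^\top(y-y')\ge c/2-\epsilon/\sigma\ge c/4$ for these $j$. This would give $\|y-y'\|\ge(c/4)\sqrt{M/2}=1/(8\sqrt2)>\epsilon$, a contradiction.
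\end{proof}
\end{document}
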